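# Subpolynomial-Approximate and Constant-Strategyproof $k$-Facility Location in Lifted Doubling Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic mechanisms that place $k$ facilities so as to keep the total distance from $n$ agents to their nearest facilities small. Fullerton, Hu, and Plaxton obtained a constant approximation ratio for two facilities on the line under two relaxations: an agent may gain a constant factor by lying, and the facilities may be lifted into one extra dimension. We determine how the ratio in this model grows with $k$. On the line, and in every Euclidean space of fixed dimension, the best ratio is $2^{\Theta(\sqrt{\log k})}$ for every sufficiently large constant strategyproofness factor. The upper bound holds for all $n$ in every complete doubling metric space, and we make no claim about its running time. The lower bound holds on the line for every constant factor, even if the facilities may lie in an arbitrary larger metric space. It also shows that an approximation ratio independent of $k$ requires a strategyproofness factor of $\Omega(\log k/\log\log k)$.

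**Keywords:** Facility Location Problem · Mechanism Design · Approximate Strategyproofness

## 1 Introduction

In the $k$-facility location problem, $n$ agents report their locations and a mechanism opens $k$ facilities without using payments [14]. An agent's cost is their distance to the closest facility, and the total of these costs is the social cost. The designer wants a social cost close to the optimum, together with strategyproofness: a false report should never help the agent who makes it.

For deterministic mechanisms these goals conflict as soon as $k\ge2$, even on the line. With two facilities, strategyproofness forces an approximation ratio of $\Omega(n)$ [10]. With three or more, no anonymous strategyproof mechanism has a bounded ratio [5].

Fullerton, Hu, and Plaxton [6] found a way around the first of these barriers. They ask only for constant-strategyproofness, meaning that a lie cannot reduce an agent's cost by more than a constant factor, and they let the facilities leave the line. Their basic mechanism takes an optimal pair of facilities and raises each one by the optimal social cost divided by the number of its users.

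In this paper we ask whether that approach scales with the number of facilities. Raising $k$ facilities by the same rule adds as much as $k$ times the optimum to the social cost. One might expect either that a linear loss is inherent or that a better rule makes both factors independent of $k$. Neither is true.

### 1.1 Our Contributions

Our first result is a deterministic anonymous mechanism $M_2$ for agents in any complete doubling metric space $X$, with facilities in $X\times\mathbb R$. Its strategyproofness factor is a large absolute constant. Its approximation ratio is $2^{O(\sqrt{\log k})}$, where the hidden constant depends only on the doubling dimension (Theorem 1). This addresses two directions proposed in [6], more facilities and other metric spaces, with a ratio that grows more slowly than every power of $k$.

Our second result is a matching lower bound. If a deterministic mechanism for agents on the line is $\alpha$-approximate and $\lambda$-strategyproof, then
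$$\ln k\le 7\lambda\ln(4\alpha)\ln(16\alpha\lambda),$$
whatever metric space contains its facilities (Theorem 2). The same holds for distributions over deterministic $\lambda$-strategyproof mechanisms.

The exponent has a simple explanation. Suppose that one of many clusters must go without a facility. If an agent would become the loser after a small move, then that agent's facility has to be raised, since otherwise the reverse move is a profitable lie. A mechanism that accepts any loser within $L$ geometric steps of the cheapest pays a factor $2^{O(L)}$. In return, it can find a step across which the number of candidates grows by a factor of only $k^{1/L}$, and raise about that many facilities. The two losses balance at $L=\sqrt{\log k}$.

The main difficulty is to make this choice deterministically when clusters have arbitrary weights, nest inside one another, and exchange agents. Mechanism $M_1$ makes the choice inside $X$, and mechanism $M_2$ supplies the heights.

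### 1.2 Related Work

**Facility Location with an Extra Dimension.** The closest earlier work is [6], which introduces our model and treats $k=2$ on the line. It also achieves Lipschitz continuity, which we do not pursue. Gomes et al. [7] and Nguyen et al. [12] use an extra dimension to design exactly strategyproof mechanisms for a single facility under the maximum-cost objective.

**Strategyproofness Relaxations.** Multiplicative approximate strategyproofness was studied for obnoxious facilities by Oomine et al. [13]. Another route is to randomize and require truthfulness only in expectation. Constant ratios are then known for two facilities in any metric space [10] and for three on the line [2]; see also [9]. The mechanism of [2] is $4(k-1)$-approximate for all $k\ge2$, but it is manipulable for $k\ge4$. Our lower bound does not apply to truthfulness in expectation.

**Clustering and Derandomization.** Several of our tools adapt known ideas. Valuing a ball by its radius and its population follows Mettu and Plaxton [11]. Closing centers that are not well separated, to make room for others, is used in consistent clustering by Fichtenberger et al. [4]. Our cubes are the adjacent dyadic systems of Hytönen and Kairema [8]. Our selection rule is inspired by the hat-guessing strategies used to derandomize auctions [1,3]. The raids of Section 4 are a discounted form of the argument of Lu et al. [10] that moves co-located agents one at a time.

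## 2 Preliminaries

Let $(X,d)$ be a complete metric space of doubling dimension at most $\nu$, a positive integer. That is, every ball can be covered by $2^\nu$ balls of half its radius. We write $B(x,\rho)$ for a closed ball. Closed balls are compact, so the optimal facility sets used below exist. Constants hidden by $O$, $\Omega$, and $\Theta$ depend only on $\nu$.

A *profile* is a vector $\pi\in X^n$, and $\pi(Z)$ denotes the number of agents located in a set $Z$. Fix $k\ge2$. A *solution* is a nonempty set of at most $k$ points of $X\times\mathbb R$, where
$$d(x,(p,h))=d(x,p)+|h|.$$
For $X=\mathbb R$ this is the Manhattan plane of [6]. Combining the two terms in the Euclidean way changes our bounds only by constant factors. We identify $X$ with $X\times\{0\}$ and call a solution *flat* if it lies in $X$.

For a finite set $\tau$, let $C(\pi,\tau)=\sum_i d(\pi_i,\tau)$. Let $C(\pi)$ be the minimum of $C(\pi,\tau)$ over all solutions. It is attained by a flat solution. A *mechanism* $M$ maps profiles, for all $n$, to solutions. For $\alpha,\lambda\ge1$:

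1. $M$ is *$\alpha$-approximate* if $C(\pi,M(\pi))\le\alpha C(\pi)$ for all $\pi$;
2. $M$ is *$\lambda$-strategyproof* if $d(\pi_i,M(\pi))\le\lambda\, d(\pi_i,M(\pi'))$ whenever $\pi'$ differs from $\pi$ only in component $i$.

We use the parameters
$$L=\max\left(L_0,\left\lceil\sqrt{\log_2(k+1)}\right\rceil\right),\qquad A=2^L,\qquad H=A^{14},\qquad \beta=1000,$$
where $L_0$ is a sufficiently large integer depending on $\nu$. Thus $k+1\le A^L$, and $A$ exceeds each of the finitely many polynomials in $L$ that we encounter. We write $x\lesssim y$ for $x\le A^{O(1)}y$.

**Lemma 2.1.** *Let $f\ge0$, and suppose that each agent $i$ in a set $I$ has a radius $\rho_i$ with $\rho_i\,\pi(B(\pi_i,\rho_i))\le f$. Then $\sum_{i\in I}\rho_i\le 2C(\pi)+kf$.*

*Proof.* Let $\sigma$ be an optimal flat solution. The agents with $\rho_i\le2d(\pi_i,\sigma)$ contribute at most $2C(\pi)$. Group the others by their nearest point of $\sigma$. The largest ball of a group contains the whole group, so each group contributes at most $f$. ∎

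The next lemma is a version of a theorem of [8]. Appendix A gives a short proof.

**Lemma 2.2.** *There are $O(1)$ systems, each consisting of a partition of $X$ into "cubes of size $R$" for every integer power $R$ of $4$, with the following properties.*

1. *A cube of size $R$ has diameter at most $R$ and lies in a cube of size $4R$ of the same system.*
2. *A ball of radius $\rho\ge R$ meets $O((\rho/R)^\nu)$ cubes of size $R$.*
3. *Every ball of radius $R/8$ lies in a cube of size $R$ of some system.*

We regard the size and system of a cube as part of its identity. We fix a total order on the cubes, and in each cube we fix a point called its *center*.

Let $\Phi$ be the inverse of the increasing bijection $v\mapsto vA^{-1/v}$ of $(0,\infty)$. The derivative of $\Phi(z)$ with respect to $\ln z$ is $\Phi(z)^2/(\Phi(z)+L\ln2)$. The definition and this formula give the following fact.

**Fact 2.3.** *For all $z>0$ and $\varepsilon\ge0$:*

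1. *$\Phi(z)\ge z$, and if $\Phi(z)\ge1/2$ then $\Phi(z)\le A^2z$;*
2. *$\Phi(z/4)\ge\Phi(z)/4$;*
3. *$\Phi(z)-\Phi(e^{-\varepsilon}z)\le\varepsilon\min(\Phi(z),2\Phi(z)^2/L)$.*

We now define the selection rule. For a finite ordered set $U$, let $\operatorname{rk}_U(Q)$ be the position of $Q$ in $U$. For a nonempty $S\subseteq U$ and a positive integer $m$, let
$$\operatorname{pick}(S,U,m)=\Big\{Q\in S:\Big(\sum_{P\in S}\operatorname{rk}_U(P)-\operatorname{rk}_S(Q)\Big)\bmod|S|<m\Big\}.$$
This set has $\min(m,|S|)$ elements and grows with $m$. Its useful property is that few elements would be picked upon joining $S$.

**Lemma 2.4.** *Let $S\subseteq U$ with $|U|\le A(|S|+1)$. At most $(A+1)m$ elements $Q$ of $U$ belong to $\operatorname{pick}(S\cup\{Q\},U,m)$.*

*Proof.* At most $m$ such elements lie in $S$. For $Q\notin S$, the number that is reduced modulo $|S|+1$ equals $\sum_{P\in S}\operatorname{rk}_U(P)$ plus the number of elements of $U\setminus S$ that precede $Q$. As $Q$ ranges over $U\setminus S$, these numbers are consecutive integers. Hence each residue occurs at most $A$ times. ∎

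## 3 Facility Location in $X$

Mechanism $M_1$ opens more than $k$ facilities and then closes the excess. We first describe how it ranks the candidates for closure.

### 3.1 Cells and Levels

Let $J=H^{2\nu+6}$. Two cubes are in the same *family* if they belong to the same system and the ratio of their sizes is an integer power of $J$. There are $O(L)$ families. We call the members of a family *cells*, and we compare cells only within one family. The *pixels* of a cell $Q$ of size $R$ are the cubes of size $s=R/H^2$ of the same system that lie in $Q$. A smaller cell that meets $Q$ lies inside one pixel of $Q$.

In a distance, a pixel stands for its center. For a pixel $c$ of $Q$, let $Z(c,\rho)$ be the union of the pixels of $Q$ whose centers are within distance $\rho$ of $c$. Then $Q\cap B(c,\rho-s)\subseteq Z(c,\rho)\subseteq B(c,\rho+s)$.

A *price* is an integer power $\theta$ of $2$. Given a price, let $\phi=\theta/H^{2\nu+5}$. Fix a profile $\pi$, a price, and a family. A pixel $c$ of size $s$ is *dense* if $\pi(c)\ge\phi/s$. A *witness* of a cell $Q$ is a pair $(c,a)$ of dense pixels of $Q$ such that
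$$200s\le u\le\mu/2,\qquad\text{where } u=d(c,a)\text{ and }\mu=\min(R,d(c,X\setminus Q)).$$
Its *zone* is $Z(c,u/8)$, and its *weight* $W$ is the number of agents in the zone. Its *span* and its *score* are
$$\hat u=H\max(s,u^2/\mu)\qquad\text{and}\qquad W-\frac{\pi(c)}{A}-\Phi\!\left(\frac{\theta}{\hat u}\right).$$
Since $\mu\le H^2s$, we have $\hat u\ge u$.

Informally, a witness proposes to close a facility at $c$ and send its users to $a$, and a nonpositive score says that this costs roughly $\theta$ or less. The score is designed so that a new agent in the zone raises it by about $1$, while small moves inside the zone barely lower it.

The *best* witness of a cell has minimum score and, subject to that, minimum $u$. Remaining ties are broken by the fixed order. The *level* of the cell is $\lceil 3L\cdot\text{score}\rceil$ for its best witness, or $\infty$ if it has no witness. A cell is *live* if its level is at most $L$. Let $S_t(\pi)$ denote the set of cells of level at most $t$.

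**Lemma 3.1.** *Let $Q$ be a live cell with best witness $(c,a)$.*

1. *$W\hat u\le2A^2\theta$, $\ \Phi(\theta/\hat u)\le A^2\theta/u$, and $1\le W\le\theta/s$.*
2. *No dense pixel $a'$ of $Q$ satisfies $200s\le d(c,a')<u$.*
3. *A dense pixel of a smaller cell holds at least $H\theta/s\ge HW$ agents.*
4. *No smaller live cell meets the zone of $Q$.*

*In particular, the zones of the best witnesses of live cells are disjoint, and at most $n$ cells are live.*

*Proof.* The score is at most $1/3$ and $1\le\pi(c)\le W$, so $\Phi(\theta/\hat u)\ge W/2\ge1/2$. Part 1 follows from Fact 2.3(1) and $\hat u\ge\max(u,Hs)$. A pixel violating part 2 would give a witness $(c,a')$ with smaller $u$ and no larger score. Part 3 holds because the pixels of a smaller cell have size at most $s/J$, and $J\phi=H\theta$. A smaller cell that meets the zone lies inside it, so part 3 implies part 4. ∎

**Lemma 3.2.** *If $\pi$ and $\pi^*$ differ in at most $r\le L^2$ components, then $|S_t(\pi^*)|\ge|S_t(\pi)|-2r$ for all $t\le L$.*

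*Proof.* For each old or new location of a changed agent, discard the smallest cell that contains it and is live for $\pi$, if there is one. At most $2r$ cells are discarded. Let $Q$ be any other live cell.

A pixel of $Q$ whose count changes contains a smaller live cell. By Lemma 3.1, it holds at least $H\theta/s$ agents of $\pi$ and lies outside the zone of $Q$. Since $\theta/s\ge1$, it remains dense for $\pi^*$. Thus the best witness of $Q$ remains a witness with the same score. ∎

### 3.2 Mechanism $M_1$

The *quota* of a profile $\pi$ at price $\theta$ is $m=\lceil C(\pi)/\phi\rceil$. A pair consisting of a price and a family is *crowded* for $\pi$ if $\theta\le A\,C(\pi)$ and $|S_0(\pi)|\ge m$.

If no pair is crowded, let $G$ be an optimal flat solution and define $M_1(\pi)=G$.

Otherwise, fix a crowded pair of least price. One exists because $|S_0(\pi)|\le n$, while $m\to\infty$ as $\theta\to0$. Let $G$ be a nonempty finite subset of $X$ that minimizes
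$$C(\pi,G)+\phi\max(0,|G|-k).$$
Then $C(\pi,G)\le C(\pi)$ and $|G|\le k+m$. Adding a point to $G$ saves at most $\phi$ in social cost, and replacing a point saves nothing.

Every dense pixel of size $s$ has a point of $G$ within distance $3s$ of its center. Otherwise, adding the center would save more than $s$ for each agent in the pixel. For each live cell $Q$ with best witness $(c,a)$, choose $g(Q)\in G$ within distance $3s$ of $c$.

**Lemma 3.3.** *The points $g(Q)$ are distinct. Let $G'$ be obtained from $G$ by deleting all of them. Then each live cell $Q$ contains a point of $G'$ within distance $u+4s$ of $c$.*

*Proof.* The point $g(Q)$ lies in the zone of $Q$, and the zones are disjoint.

For the second claim we use induction on the size of $Q$. Some $p\in G$ is within distance $3s$ of $a$. This point lies in $Q$ but outside its zone. If $p\in G'$, we are done. Otherwise $p=g(Q')$ for another live cell $Q'$, whose zone therefore meets $Q$. By Lemma 3.1(4), $Q'$ is smaller than $Q$. So $Q'$ lies inside a pixel of $Q$, and by induction it contains a point of $G'$. ∎

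Let $t_0\le0$ be the least integer with $|S_{t_0}(\pi)|\ge m$. Lemma 3.3 gives $|S_{t_0+L}(\pi)|\le k+m\le A^Lm$. Hence there is an integer $t$ with
$$t_0\le t<t_0+L\qquad\text{and}\qquad|S_{t+1}(\pi)|\le A\,|S_t(\pi)|.$$
Taking the least such $t$, we define
$$M_1(\pi)=G\setminus\{g(Q):Q\in\operatorname{pick}(S_t(\pi),S_{t+1}(\pi),m)\}.$$
By Lemma 3.3, exactly $m$ points are deleted and at least one remains. Thus $M_1(\pi)$ is a flat solution. We make all choices as functions of the multiset of reports, so $M_1$ is anonymous.

## 4 Facility Location in $X\times\mathbb R$

### 4.1 Mechanism $M_2$

A *raid* of length $r\ge0$ on $\pi$ consists of distinct agents $i_1,\dots,i_r$, which we call *moved*, and locations $y_1,\dots,y_r\in X$. Its *result* $\pi^*$ is obtained from $\pi$ by placing each agent $i_j$ at $y_j$. Its *value* at a point $y\in X$ is
$$\beta^{-2r}\Big(d(y,M_1(\pi^*))-\max_{1\le j\le r}\beta^jd(y,y_j)\Big),$$
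where an empty maximum is $0$. Let $h_\pi(y)$ be the supremum of the values at $y$ of all raids on $\pi$. We define
$$M_2(\pi)=\{(p,h_\pi(p)):p\in M_1(\pi)\}.$$

A raid *threatens* agent $i$ if its value at $y=\pi_i$ is positive. We then call $D=d(y,M_1(\pi^*))$ its *damage*. Note that $D>0$ and $d(y,y_j)<\beta^{-j}D$ for all $j$. The next lemma is proved in Appendix B.1.

**Lemma 4.1.** *If a raid of length $r$ on $\pi$ threatens an agent at $y$ with damage $D$, then*
$$C(\pi^*)\le8(r+1)C(\pi)\qquad\text{and}\qquad D\cdot\pi(B(y,D/500))\lesssim C(\pi^*).$$

**Lemma 4.2.** *The function $h_\pi$ is finite, and $h_\pi(y)\le d(y,M_2(\pi))\le3h_\pi(y)$ for all $y\in X$.*

*Proof.* The value of each raid is a $1$-Lipschitz function of $y$, because $\beta^{-2r}(1+\beta^r)\le1$ for $r\ge1$. By Lemma 4.1, $h_\pi$ is finite at the agents' locations. It is therefore finite and $1$-Lipschitz everywhere. So $h_\pi(y)\le d(y,p)+h_\pi(p)$ for every $p$, which is the first inequality.

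Let $p$ be a point of $M_1(\pi)$ nearest to $y$. The empty raid shows that $d(y,p)\le h_\pi(y)$. Hence $d(y,p)+h_\pi(p)\le2d(y,p)+h_\pi(y)\le3h_\pi(y)$. ∎

**Lemma 4.3.** *Mechanism $M_2$ is $3\beta^2$-strategyproof.*

*Proof.* Let $\pi'$ differ from $\pi$ only in component $i$, and let $y=\pi_i$. A raid on $\pi$ that moves $i$ has the same result when applied to $\pi'$. A raid on $\pi$ that does not move $i$ becomes a raid on $\pi'$ with the same result if we append a move of $i$ to $y$. This multiplies its value at $y$ by $\beta^{-2}$. Thus $h_\pi(y)\le\beta^2h_{\pi'}(y)$, and the claim follows from Lemma 4.2. ∎

It remains to bound $\sum_ih_\pi(\pi_i)$. Different agents are threatened by different raids, so we charge their damages to one list of cells that depends only on $\pi$.

Fix $\pi$ with $C=C(\pi)>0$. For each family and each price $\theta\in[C/A^{2L},A^2C]$, write $S_t=S_t(\pi)$ and $\bar m=\lceil AC/\phi\rceil$. Let $T$ be the least integer $t\le0$ with $|S_t|\ge\bar m+2L^2$, or let $T=1$ if there is none. We call $(\theta,Q)$ a *mark* if one of the following holds.

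- **(a)** $Q\in S_{T-1}$.
- **(b)** For some $t$ with $T-1\le t<\min(T,0)+L$ and $|S_{t+1}|\le A(|S_t|+1)$, we have $Q\in S_{t+1}$ and $Q\in\operatorname{pick}(S_t\cup\{Q\},S_{t+1},\bar m)$.

**Lemma 4.4.** *The sum of $\theta$ over all marks $(\theta,Q)$ is $\lesssim C$.*

*Proof.* There are $O(L^3)$ pairs of a price and a family. By Lemma 2.4, each has at most $\bar m+2L^2+(L+1)(A+1)\bar m$ marks. Finally, $\theta\bar m\le AH^{2\nu+5}C+\theta\lesssim C$. ∎

Let $E$ be a sufficiently large power of $A$, with exponent depending only on $\nu$. Consider a raid that threatens an agent at $y$ with damage $D$. A mark $(\theta,Q)$, where $Q$ has size $R$, *covers* the threat if
$$d(y,Q)\le ER,\qquad D\le ER,\qquad\pi(B(y,R/E))\le E\theta/R.$$
The threat is *minor* if $\rho\,\pi(B(y,\rho))\le C/k$ for $\rho=D/A^5$. The following is our main technical lemma. It is proved in Appendices B.2 and B.3.

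**Lemma 4.5.** *Every threat by a raid of length at most $L^2$ is minor or is covered by a mark.*

**Lemma 4.6.** *For every profile $\pi$, we have $C(\pi,M_2(\pi))\lesssim C(\pi)$.*

*Proof.* If $C(\pi)=0$, Lemma 4.1 shows that no agent is threatened, and Lemma 4.2 gives the claim. Assume $C=C(\pi)>0$. For each agent with $h_\pi(\pi_i)>0$, choose a raid of value at least $h_\pi(\pi_i)/2$, with length $r_i$ and damage $D_i$. By Lemma 4.2 it suffices to show that $\sum_i\beta^{-2r_i}D_i\lesssim C$.

Fix $r>L^2$. By Lemmas 4.1 and 2.1, the damages with $r_i=r$ sum to $\lesssim k(r+1)C$. Since $k<2^r$, the discounted total over all such $r$ is $\lesssim C$.

By Lemma 2.1, the damages of minor threats sum to at most $3A^5C$.

Every remaining threat is covered by a mark $(\theta,Q)$. The agents covered by this mark lie in a ball of radius $2ER$, and hence in $A^{O(1)}$ balls of radius $R/(2E)$. Each of these balls holds at most $E\theta/R$ such agents, each with damage at most $ER$. So their damages sum to $\lesssim\theta$. Lemma 4.4 completes the proof. ∎

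**Theorem 1.** *Let $X$ be a complete doubling metric space and let $k\ge2$. The deterministic anonymous mechanism $M_2$, which places at most $k$ facilities in $X\times\mathbb R$, is $(3\cdot10^6)$-strategyproof and $2^{O(\sqrt{\log k})}$-approximate. The hidden constant depends only on the doubling dimension.*

*Proof.* Combine Lemmas 4.3 and 4.6 with $A=2^{O(\sqrt{\log k})}$. ∎

### 4.2 A Matching Lower Bound

In this subsection, $X$ is any metric space that contains an isometric copy of an interval of positive length. The facilities may lie in any metric space containing $X$, and $C(\pi)$ denotes the optimal cost with facilities in $X$.

**Theorem 2.** *Suppose that a probability distribution over deterministic $\lambda$-strategyproof $k$-facility mechanisms has expected social cost at most $\alpha C(\pi)$ on every profile $\pi$. Then*
$$\ln k\le7\lambda\ln(4\alpha)\ln(16\alpha\lambda).$$

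*Proof.* After rescaling, the interval is as long as we need. Let $\gamma=1+1/(4\lambda)$, $q=16\alpha\lambda$, and $\ell=\lceil k/2\rceil$. Let $T$ be the least integer with $\gamma^T>4\alpha$, so that $T\le6\lambda\ln(4\alpha)$. It suffices to show that $\ell<2q^T$. Suppose otherwise.

For $z\in\{0,\dots,T\}^\ell$, define a profile $\pi^z$ as follows. Put $\lceil8\alpha\rceil$ agents at each point $b_j=3j\gamma^T$, for $1\le j\le k+1-\ell$. For $1\le j\le\ell$, put one more agent, called agent $j$, at $b_j+\gamma^{z_j}$. There are $k+1$ occupied locations, and $0<C(\pi^z)\le\min_j\gamma^{z_j}$.

Fix a deterministic $\lambda$-strategyproof mechanism $M$. Call $z$ *good* if some $z_j$ is $0$ and $C(\pi^z,M(\pi^z))\le4\alpha$. For a good $z$, two occupied locations share a nearest facility, so they are at most $4\alpha$ apart. They must be $b_j$ and $b_j+\gamma^{z_j}$ for some $j=j(z)$ with $z_j<T$. The agents at $b_j$ pay at most $1/2$ each, so agent $j$ pays at least $\gamma^{z_j}/2$.

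Let $z'$ be obtained by increasing $z_j$ by one. Strategyproofness and the triangle inequality give
$$d(\pi^{z'}_j,M(\pi^{z'}))\ge\frac{\gamma^{z_j}}{2\lambda}-(\gamma-1)\gamma^{z_j}=\frac{\gamma^{z_j}}{4\lambda}\ge\frac{C(\pi^{z'})}{5\lambda}.$$
Draw the coordinates of $z$ independently, with $\Pr[z_j=t]$ proportional to $q^t$. Then $z'$ is $q$ times as likely as $z$. The map $z\mapsto(z',j(z))$ is injective, so
$$\mathbb E_z\!\left[\frac{C(\pi^z,M(\pi^z))}{C(\pi^z)}\right]\ge\frac{q}{5\lambda}\Pr[z\text{ is good}].$$

Each coordinate is $0$ with probability at least $1/(2q^T)\ge1/\ell$. Hence some coordinate is $0$ with probability at least $1/2$. By Markov's inequality, each such $z$ is good with probability at least $3/4$ over the choice of $M$. Averaging over $M$ yields $\alpha\ge\frac{q}{5\lambda}\cdot\frac38=\frac65\alpha$, a contradiction. ∎

For constant $\alpha$, Theorem 2 gives $\lambda=\Omega(\log k/\log\log k)$. For constant $\lambda$, it matches Theorem 1.

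**Theorem 3.** *Fix $\lambda\ge3\cdot10^6$ and a complete doubling space $X$ that contains an isometric copy of an interval of positive length, such as a Euclidean space. As $k\to\infty$, the best approximation ratio of a deterministic $\lambda$-strategyproof mechanism with $k$ facilities in $X\times\mathbb R$ is $2^{\Theta(\sqrt{\log k})}$. The hidden constants depend only on $\lambda$ and the doubling dimension.*

*Proof.* This follows from Theorems 1 and 2. ∎

## 5 Concluding Remarks

In doubling spaces, the two relaxations of [6] remain effective for any number of facilities. The loss in social cost is subpolynomial in $k$, and already on the line it cannot be made constant.

Several questions remain. We have not optimized the strategyproofness factor, and our proof does not show that the same growth rate is attainable for every fixed $\lambda>1$. The heights in $M_2$ are defined by a supremum over profiles, so an efficient implementation would need further ideas. We also do not know whether the doubling assumption can be dropped, or whether a factor of $O(\log k/\log\log k)$ suffices for a constant approximation ratio.

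## A Some Results on Doubling Spaces

*Proof of Lemma 2.2.* For each size $R$, let $N_R$ be a maximal set with pairwise distances greater than $R/8$. By the doubling property, $N_R$ can be colored with a fixed palette of $O(1)$ colors so that points of equal color are more than $R$ apart. We build one system for each color.

Fix a color. The *parent* of a point of $N_{R/4}$ is the point of $N_R$ of that color within distance $3R/8$, if there is one, and a nearest point of $N_R$ otherwise. For $x\in X$, the sets $N_R\cap B(x,R/2)$ are finite and nonempty, and the parent map sends each into the next. By König's lemma, we can choose a point $p_R(x)$ in each so that $p_R(x)$ is always the parent of $p_{R/4}(x)$.

The cubes of size $R$ are the nonempty fibers of $p_R$. Property 1 is immediate. Property 2 follows from the separation of $N_R$ and the doubling property. For property 3, given $z$, take $p\in N_R$ within distance $R/8$ of $z$ and use the system of its color. If $x\in B(z,R/8)$, then $d(p_{R/4}(x),p)\le3R/8$, so $p_R(x)=p$. ∎

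The next lemma finds a cell of nonpositive level near any group of agents that has comparably many other agents around it.

**Lemma A.1.** *Let $z\in X$ and $N(\rho)=\pi(B(z,\rho))$. Suppose that $0<\rho_0\le\rho_1\le A^{2L}\rho_0$ and*
$$0<N(\rho_0)\le A^{2L}N(\rho_0/A^4),\qquad N(\rho_1)\ge\tfrac32N(\rho_0).$$
*Then there exist:*

- *a radius $\rho\in[\rho_0/A^4,\rho_1]$ with $N(\rho)\le\frac32N(\rho_0)$;*
- *a price $\theta'$ with $\rho N(\rho)\le\theta'\le O(\rho N(\rho))$;*
- *a cell $Q'\ni z$ of size $\Theta(H\rho)$ whose level for $\pi$ at price $\theta'$ is at most $0$.*

*Proof.* Let $n_j=N(4^j\rho_0)$. We first find $j$ with
$$n_j\le An_{j-1}\qquad\text{and}\qquad n_{j+1}\ge(1+1/A)n_j.\tag{1}$$
Since $n_0\le A^{2L}n_{-2L}$, some $j\in(-2L,0]$ satisfies the first inequality. If the largest such $j$ is negative, it also satisfies the second. Otherwise, take the least $j\ge0$ that satisfies the second inequality. Because $\rho_1\le4^{L^2}\rho_0$ and $(1+1/A)^{L^2}<3/2$, this $j$ exists and satisfies $4^j\rho_0<\rho_1$ and $n_j\le\frac32n_0$. By minimality it also satisfies the first inequality. Set $\rho=4^j\rho_0$.

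Choose a size $R\in[H\rho,4H\rho)$ and a cell $Q'$ of that size containing $B(z,R/8)$. Its pixels have size $s\in[\rho/H,4\rho/H)$. By (1), each of the sets $B(z,\rho/4)$ and $B(z,4\rho)\setminus B(z,\rho)$ holds at least $N(\rho)/A$ agents. Hence there is a pixel $c$ meeting the first set and a pixel $a$ meeting the second, each with $\Omega(N(\rho)/(AH^\nu))$ agents.

For this pair, $0.7\rho\le u\le4.3\rho$ and $\mu\ge R/9$. Thus $200s\le u\le\mu/2$ and $\hat u\le\kappa\rho$ for an absolute constant $\kappa\ge1$. The zone lies in $B(z,\rho)$, so $W\le N(\rho)$. Let $\theta'$ be the least price that is at least $\kappa\rho N(\rho)$. At this price both pixels are dense, and $\Phi(\theta'/\hat u)\ge N(\rho)\ge W$. So $(c,a)$ is a witness of nonpositive score. ∎

## B Towards the Approximation Ratio of Mechanism $M_2$

Throughout this appendix, fix a raid of length $r$ on $\pi$ that threatens an agent at $y$ with damage $D$. Write $C=C(\pi)$ and $C^*=C(\pi^*)$. The symbols $G,\theta,\phi,m,t_0,t$ refer to the computation of $M_1(\pi^*)$. All moved agents end in $B(y,D/\beta)$. Hence $\pi(Z)\le\pi^*(Z)$ if $Z$ contains this ball, and $\pi(Z)\ge\pi^*(Z)$ if $Z$ avoids it.

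The threat has *type 1* if $d(y,G)\ge D/50$, and *type 2* otherwise. For a threat of type 2, a point of $G$ nearest to $y$ has been deleted, so it is $g(Q)$ for a picked cell $Q$. We then use $c,a,u,\hat u,\mu,W$ for the best witness of $Q$ in $\pi^*$, and $R,s$ for the sizes of $Q$ and its pixels.

For type 2 we have $d(y,c)\le D/50+3s$, and Lemma 3.3 gives $D\le d(y,c)+u+4s$. Since $s\le u/200$, it follows that
$$D\le1.1u,\qquad d(y,c)\le u/20,\qquad B(y,D/500)\subseteq B(y,u/16)\subseteq Z(c,u/8).\tag{2}$$
In particular, all moved agents end in the zone, and
$$\pi(B(y,u/16))\le W,\qquad a\text{ is dense for }\pi.\tag{3}$$

### B.1 Raids of Arbitrary Length

*Proof of Lemma 4.1.* Let $\sigma$ be an optimal flat solution for $\pi$. Since $d(y,\sigma)\le C$, we have $d(y_j,\sigma)\le C+\beta^{-j}D$. Therefore $C^*\le(r+1)C+D/999$, which proves the first claim whenever $D\le100C^*$.

For type 1, every point of $B(y,D/500)$ is at distance at least $D/100$ from $G$. Hence
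$$D\le D\cdot\pi(B(y,D/500))\le100\,C(\pi^*,G)\le100C^*,$$
and both claims follow.

For type 2, equations (2) and (3), Lemma 3.1(1), and $\theta\le AC^*$ give
$$D\le D\cdot\pi(B(y,D/500))\le1.1uW\le3A^3C^*.$$
This is the second claim. For the first, we may assume that $r\ge1$ and $D>C^*$.

Then $s\ge u/H^2\ge\theta/(2AH^2)\ge\phi$, so every nonempty pixel of $Q$ is dense. By (2) and Lemma 3.1(2), every agent of $\pi^*$ in $B(y,D/2)$ is within distance $201s$ of $c$. Let $\varepsilon=C^*/A$. From $s\le\hat u/H\le2A^3C^*/H$ and $D\le3A^3C^*$, we get $201s\le\varepsilon$ and $\beta^{-L}D\le\varepsilon$.

Case 1: some agent of $\pi$ is within distance $2\varepsilon$ of $c$. Then $d(y_j,\sigma)\le C+\min(3\varepsilon,\beta^{-j}D)$. So $C^*\le(r+1)C+4L\varepsilon$, and hence $C^*\le2(r+1)C$.

Case 2: there is no such agent. Then $B(y,D/2)$ contains no unmoved agent. Also $2\varepsilon<d(y,c)\le\beta^{-r}D+\varepsilon$, so $r<L$. If $C\ge D/8$, then $C^*<8C$. Otherwise $\sigma$ has a point within distance $D/8$ of $y$, and we replace that point by $y_1$. The cost of each unmoved agent at most doubles, and each moved agent pays at most $2\varepsilon$. So $C^*\le2C+2L\varepsilon$, and hence $C^*\le4C$. ∎

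### B.2 Stability of a Picked Cell

For a threat of type 2, let $Y=Z(c,u/4)$. Let $\chi=1$ if some moved agent starts outside $Y$, and let $\chi=0$ otherwise. The next lemma is the reason for the form of the score. Apart from one exceptional case, a raid that stays inside $Y$ lowers the level of $Q$ by at most one, and a raid that brings in an outside agent raises it by at least $3L-1$.

**Lemma B.1.** *Suppose that the threat has type 2, $r\le L^2$, and $Wu>\theta/A$. Then either $Q$ has level at most $0$ for $\pi$ at price $\theta/2$, or, at price $\theta$,*
$$\operatorname{level}_\pi(Q)\le\operatorname{level}_{\pi^*}(Q)+1-3L\chi.\tag{4}$$
*Moreover, if $\chi=0$, then every other cell of the family has the same level for $\pi$ and $\pi^*$ at price $\theta$.*

*Proof.* Write $v=\Phi(\theta/\hat u)$. Lemma 3.1(1) and $Wu>\theta/A$ give $\hat u\le2A^3u$ and $v\le A^3W$. By the definition of the span,
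$$s\le u/A^{10},\qquad\mu\ge A^{10}u.$$
The cell $Q$ has $O(H^{2\nu})$ pixels. So both $\phi/s$ and the total number of agents in its non-dense pixels are at most $\theta/(H^4s)$. This is at most $W/H$, because $\theta<AWu$ and $u\le H^2s$.

Let $K=Z(c,200s)$, a subset of the zone with $O(1)$ pixels. By Lemma 3.1(2),
$$\pi^*(Y\setminus K)\le W/H.\tag{5}$$

We first prove the last claim. If $\chi=0$, all moves take place inside $Y$, and $\pi(Y)=\pi^*(Y)\le2W$. The pixel counts of a cell disjoint from $Y$ do not change. Neither do those of a larger cell that meets $Y$, since $Q$ lies inside one of its pixels. A smaller cell that meets $Y$ lies in $Y$, so by Lemma 3.1(3) it has no dense pixel in either profile. A level depends only on pixel counts, and the claim follows.

To prove (4), it suffices to find a witness of $Q$ for $\pi$ whose score exceeds that of $(c,a)$ for $\pi^*$ by at most $1/(3L)-\chi$. If $c$ is dense for $\pi$, then $(c,a)$ works by (3): its weight is at most $W-\chi$, and $\pi(c)\ge\pi^*(c)-r$. So assume that $c$ is not dense for $\pi$. Then $\pi^*(c)\le W/H+r$.

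Consider any pixel $c'$ that is dense for $\pi$ and satisfies $\Delta=d(c,c')\le u/100$. Replacing $c$ by $c'$ changes $u$ and $\mu$ by at most $\Delta$. Thus $(c',a)$ is a witness for $\pi$ with span at most $e^{3\Delta/u}\hat u$. Its zone lies in $Y$, so its weight is at most $\pi(Y)\le\pi^*(Y)-\chi$. By Fact 2.3(3), it is enough to choose $c'$ so that
$$\big(\pi^*(Y)-W\big)+\frac{\pi^*(c)-\pi(c')}{A}+\frac{3\Delta}{u}\min\Big(v,\frac{2v^2}{L}\Big)\le\frac1{3L}.\tag{6}$$

Case 1: $W\ge A$. Then $r\le WL^2/A$, so by (5) the set $K$ holds at least $W/2$ unmoved agents. Choose a pixel $c'$ of $K$ with $\pi(c')=\Omega(W)$. It is dense, and $\Delta\le200s$. The three terms in (6) are at most $W/H$, $-\Omega(W/A)$, and $600W/A^7$, respectively. Their sum is negative.

Case 2: $W<A$. Then $W/H<1$, so every nonempty pixel of $Q$ is dense, and (5) gives $\pi^*(Y)=\pi^*(K)=W$. The first term in (6) is $0$. Since $\pi(c)=0$, the second is at most $L^2/A$.

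Case 2.1: $K$ holds an unmoved agent. Let $c'$ be that agent's pixel. The third term is at most $600W/A^7\le600/A^6$, so (6) holds.

Case 2.2: $K$ holds no unmoved agent. Then $W=r$. Let $c'$ be the pixel containing $y$, which is nonempty in $\pi$. Since $y_r\in K$, we have $\Delta\le\beta^{-r}D+202s$, and hence
$$\Delta/u\le1.1\beta^{-W}+202/A^{10}\le1/100.$$
If $v\ge4W$, consider $(c',a)$ at price $\theta/2$. It is still a witness, and its span is at most $2\hat u$. By Fact 2.3(2), its score is at most $W-v/4\le0$. This is the first alternative of the lemma.

If $v<4W$, the third term in (6) is at most
$$\frac{96W^2}{L}\left(1.1\beta^{-W}+\frac{202}{A^{10}}\right)\le\frac1{6L},$$
because $W^2\beta^{-W}\le1/1000$. So (6) holds. ∎

### B.3 Covering a Threat by a Mark

*Proof of Lemma 4.5.* Suppose that $r\le L^2$ and that the threat is not minor. Then
$$\rho\,\pi(B(y,\rho))>C/k\qquad\text{for all }\rho\ge D/A^5.\tag{7}$$
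By Lemma 4.1, $C^*\le AC$. So at every price the quota of $\pi^*$ is at most $\bar m$.

Call a price $\theta'$ *quiet* if $C/A^{2L}\le\theta'\le AC^*$ and no pair with price $\theta'$ is crowded for $\pi^*$. At a quiet price, Lemma 3.2 gives $|S_0(\pi)|<\bar m+2L^2$ in every family, so $T=1$. Rule (a) then yields the following observation.

$(\ast)$ If $\theta'$ is quiet and $Q'$ has level at most $0$ for $\pi$ at price $\theta'$, then $(\theta',Q')$ is a mark.

**Case 1: the threat has type 1.** Let $\Lambda=\phi$ if some pair is crowded for $\pi^*$, and let $\Lambda=C^*$ otherwise. In both situations $\Lambda\le A^2C$, adding a point to $G$ saves at most $\Lambda$, and replacing a point saves nothing.

Let $p$ be a point of $G$ nearest to $y$. Set $\rho_0=d(y,p)/10\ge D/500$ and $N(\rho)=\pi(B(y,\rho))$. A facility at $y$ saves at least $8\rho_0$ for each agent of $\pi^*$ in $B(y,\rho_0)$, and there are at least $N(\rho_0)$ of these. Hence $8\rho_0N(\rho_0)\le\Lambda$.

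Replacing $p$ by $y$ hurts only agents for whom $p$ is nearest, and each by at most $10\rho_0$. So at least $0.8N(\rho_0)$ agents outside $B(y,\rho_0)$ have $p$ as a nearest point of $G$. All of them are unmoved.

Only $O(\Lambda/\rho)$ of these agents are at distance in $[\rho,2\rho)$ from $p$. To see this, cover $B(p,2\rho)$ by $8^\nu$ balls of radius $\rho/4$ and consider adding the center of one ball to $G$. Summing over the radii $\rho,2\rho,4\rho,\dots$, only $O(\Lambda/\rho)$ of the agents are at distance at least $\rho$ from $p$. Consequently $N(\rho_1)\ge\frac32N(\rho_0)$ for some $\rho_1=O(\Lambda/N(\rho_0))$.

By (7), $\rho_0N(\rho_0/A^4)>C/k$. So both $N(\rho_0)/N(\rho_0/A^4)$ and $\rho_1/\rho_0$ are $O(A^2k)$, which is at most $A^{2L}$. Apply Lemma A.1 with $z=y$ to obtain $\rho$, $\theta'$, and $Q'$.

We have $C/k<\theta'=O(\Lambda)$. If some pair is crowded, this gives $\theta'<\theta$, and otherwise it gives $\theta'\le AC^*$. Thus $\theta'$ is quiet, and $(\theta',Q')$ is a mark by $(\ast)$. It covers the threat, because $y\in Q'$, $D\lesssim\rho$, $N(\rho)\le\theta'/\rho$, and $Q'$ has size $\Theta(H\rho)$.

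**Case 2: the threat has type 2 and $Wu\le\theta/A$.** Let $\rho_0=u/16$ and $\rho_1=2u$. By (2), $\rho_0/A^4\ge D/A^5$. By (3) and (7), $C/k<Wu\le\theta\le A^2C$.

By (3), $\pi(a)\ge\phi/s\gtrsim\theta/u$. The doubling property therefore gives a point $z'\in a$ with $\pi(B(z',\rho_0/A^4))\gtrsim\theta/u$. By (2), $0.9u\le d(y,z')\le1.1u$.

The balls $B(y,\rho_0)$ and $B(z',\rho_0)$ are disjoint. Let $z$ be the center of one that holds no more agents of $\pi$ than the other, and let $N(\rho)=\pi(B(z,\rho))$. Then
$$N(\rho_0)\le W\le\theta/u\qquad\text{and}\qquad N(\rho_1)\ge2N(\rho_0).$$
The ratio $N(\rho_0)/N(\rho_0/A^4)$ is at most $A^2k$ if $z=y$, by (7), and it is $A^{O(1)}$ if $z=z'$. So Lemma A.1 applies. It yields $\rho$, $Q'$, and a price $\theta'=O(uW)<\theta$.

If $z=y$, then $\theta'>C/k$ by (7). So $\theta'$ is quiet, and the mark $(\theta',Q')$ covers the threat as in Case 1.

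If $z=z'$, then $\theta'\ge\rho N(\rho)\gtrsim\theta>C/k$. So $\theta'\ge C/A^{2L}$, and again $\theta'$ is quiet. The size $R'$ of $Q'$ satisfies $u\lesssim R'\lesssim u$. Both $d(y,Q')$ and $D$ are at most $1.1u$, and $\pi(B(y,u/16))\le\theta/u\lesssim\theta'/R'$. So the mark $(\theta',Q')$ covers the threat.

**Case 3: the threat has type 2 and $Wu>\theta/A$.** By Lemma 3.1(1), (3), and (7), we have $\theta\ge Wu/(2A^2)>C/(2A^2k)$. Hence $\theta$ and $\theta/2$ both lie in $[C/A^{2L},A^2C]$, and $\theta/2$ is quiet. We also have
$$y\in Q,\qquad D\le R\lesssim u,\qquad\pi(B(y,u/16))\le2A^2\theta/u.$$
So it suffices to show that $(\theta,Q)$ or $(\theta/2,Q)$ is a mark. Under the first alternative of Lemma B.1, $(\theta/2,Q)$ is a mark by $(\ast)$. We may therefore assume (4).

Let $T$ and $\bar m$ be defined for price $\theta$ and the family of $Q$. If $T\le0$, Lemma 3.2 gives $|S_T(\pi^*)|\ge\bar m\ge m$, so $t_0\le T$. Since $t_0\le0$ in any case,
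$$\operatorname{level}_{\pi^*}(Q)\le t<\min(T,0)+L.$$
If $\chi=1$, then (4) gives $\operatorname{level}_\pi(Q)\le T-2L$, and $(\theta,Q)$ is a mark by rule (a).

If $\chi=0$, then (4) gives $Q\in S_{t+1}(\pi)$. For $t<T-1$, rule (a) applies again. So assume $t\ge T-1$. By the last claim of Lemma B.1,
$$S_t(\pi^*)=S_t(\pi)\cup\{Q\}\qquad\text{and}\qquad S_{t+1}(\pi^*)=S_{t+1}(\pi).$$
The choice of $t$ now gives $|S_{t+1}(\pi)|\le A(|S_t(\pi)|+1)$. Since $Q$ was picked and $m\le\bar m$, it belongs to $\operatorname{pick}(S_t(\pi)\cup\{Q\},S_{t+1}(\pi),\bar m)$. Thus $(\theta,Q)$ is a mark by rule (b). ∎
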